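# Limits of Compact Placement for Distributed Machine Learning Jobs: A Near-Tight Offline Tradeoff Between Span and Spare Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhou, Zhang, Lui and Li check only total idle capacity before admitting a distributed machine learning (ML) job. They never move the job, and they try to place it on few servers. We ask how few can be guaranteed. Consider $S$ identical servers with $W$ worker slots each, jobs with at most $W$ workers and fixed holding intervals, and a load that never exceeds the capacity of $S-r$ servers. We construct a job sequence on which every placement, even one that knows the future, spreads the server-sized jobs over $\Omega(\min\{W/\log S,\sqrt S/(r+1)\})$ servers on average. For every $r\ge1$, we give a randomized offline algorithm that matches this bound, up to factors polylogarithmic in $S$, $W$ and the number of jobs. In particular, one spare server suffices to keep every job on $\tilde O(\sqrt S)$ servers. The greedy rule of Zhou et al. guarantees $\min\{W,\lceil S/(r+1)\rceil\}$ servers per job. We show that this is optimal, up to a logarithmic factor, among online rules that do not know runtimes.**

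***Index Terms*— Machine learning, job placement, fragmentation, lower bounds.**

## I. Introduction

The workers of a distributed ML job exchange parameters in every iteration, so schedulers try to keep them on few physical servers [1], [2]. Zhou et al. [1] combine this goal with dynamic pricing. Their admission test counts idle slots over the whole cluster, and an admitted job stays in place until it ends. Both of their placement algorithms, PA and UPA, seek a small set of servers for each job. We call the size of this set the job's *span*. No guarantee on the span is proved in [1].

The obstacle is fragmentation. The slots that become free at one moment may lie on many servers, and the next large job has to use them. A provider can respond by keeping some capacity in reserve, or by planning with knowledge of arrivals and runtimes. This leads to our question: *with a given reserve, what span can any placement algorithm guarantee?*

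We study $S$ identical servers with $W$ slots each. There are $N$ jobs, each with at most $W$ workers and a fixed holding interval. The load leaves $r$ servers' worth of slots in reserve. The notation $\tilde O$ hides factors polylogarithmic in $NSW$. Our results are as follows.

First, for every $r\ge0$ we construct a sequence that forces span
$$\Omega\big(\min\{W/\log S,\ \sqrt S/(r+1)\}\big)$$
on every placement (Theorem 1). Each job in it would fit on one server, and only two job sizes occur.

Second, for every $r\ge1$ we give an offline algorithm with span
$$\tilde O\big(\min\{W,\ 1+\sqrt S/r\}\big)$$
on every sequence (Theorem 2). The lower bound is therefore tight up to polylogarithmic factors, down to a single spare server. This is the main technical result. The established method for such problems groups jobs with similar lifetimes, but with a small reserve there may be too few similar jobs to group. We place the remaining workers by correlated random matchings, which gather scattered slots back onto few servers without moving any job.

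Third, we locate PA relative to this limit. It guarantees span $\min\{W,\lceil S/(r+1)\rceil\}$, which is nearly optimal among online rules that do not know runtimes (Theorem 3). For $W\ge S$ and $1\le r\le\sqrt S$, complete foresight thus improves its worst-case guarantee by a factor of $\sqrt S$ and no more, up to polylogarithmic factors.

Finally, we express the tradeoff in profit. With no reserve, limiting the span to $k$ costs an offline provider a $\tilde\Theta(1/(k\sqrt S))$ fraction of its revenue in the worst case. This holds for $k$ between a polylogarithmic threshold and a small constant times $\min\{W/\log S,\sqrt S\}$ (Theorem 4).

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV presents the lower bound and Sec. V the algorithm. Sec. VI treats online placement and profit, and Sec. VII concludes. Longer proofs are in the Appendix.

## II. Related Work

### A. Placement of Distributed ML Jobs

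Optimus [2] places each job evenly on as few servers as can currently host it. PA and UPA [1] pursue the same goal. These rules optimize the current job alone, whereas our bounds concern the effect of each placement on later jobs. We do not use or revisit the regret analysis of [1].

### B. Storage Allocation and Temporal Packing

The closest work is that of Buchsbaum et al. [3] on dynamic storage allocation, where each job needs a contiguous address range. For maximum load $L$ and maximum job size $h$, they show that space $(1+O((h/L)^{1/7}))L$ suffices. They also give instances that need extra space $\Omega((h/L)^{1/2+\varepsilon}L)$. A gap of square-root type is thus known for unsplit jobs, and Theorem 1 is a counterpart for jobs that may be split.

If each job is cut into $k\le W$ parts, their upper bound gives span $2k$ with reserve $O(S^{6/7}k^{-1/7})$. For $k$ between a polylogarithmic threshold and $\sqrt S$, Theorem 2 needs only reserve $\tilde O(\sqrt S/k)$. For a constant reserve, we know of no earlier span guarantee of smaller order than $\min\{W,S\}$.

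Span one is the uniform-capacity Round-UFP problem. Kar et al. [4] give an asymptotic $(2+\varepsilon)$-approximation for its number of servers.

### C. Packing With Fragmentation

Chung et al. [5] and Bals et al. [6] study splittable items that never depart. Bender et al. [7] prove tight competitive ratios for online memory allocation under a limit on the aggregate number of fragments. We bound the number of servers of each individual job, and we measure extra capacity additively.

### D. Borrowed Techniques

The reduction to jobs alive at a common time, and their division into strips and boxes, follow [3]. Our lower-bound instance resembles the permutation and transposition problems of external memory [8]. Intersecting random sets of about $\sqrt S$ servers are the basis of probabilistic quorum systems [9]. Lemma 4 is a sliding-window argument of a kind used in splittable packing [10].

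## III. Problem Model

### A. System Model and Job Information

Write $[n]=\{1,\dots,n\}$. Logarithms have base two. There are $S\ge2$ servers with $W$ worker slots each. Job $i\in[N]$ has $d_i\in[W]$ workers and is *active* at the integer times in $[t_i,t_i+\tau_i)$. The *load* at a time is the number of active workers.

For an integer $0\le r<S$, a sequence *has reserve $r$* if its load never exceeds $(S-r)W$. The reserve is not tied to particular servers. The admission test of [1] corresponds to $r=0$.

### B. Runtime of Jobs

We treat $\tau_i$ as fixed. In Eq. (1) of [1], the runtime takes one of two values, according to whether all workers and parameter servers (PSs) share a server. If PSs run on separate machines, the longer value always applies, so our lower bounds are instances of that model. In general, our upper bound applies when each job is booked for the longer value and the load is computed from these bookings.

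### C. Problem Formulation

A *placement* consists of integers $x_{si}\ge0$ satisfying
$$\sum_{s\in[S]}x_{si}=d_i\quad\forall i,\qquad \sum_{i\text{ active at }t}x_{si}\le W\quad\forall s,t. \tag{1}$$
The span of job $i$ is $|\{s:x_{si}>0\}|$.

Given a placement, we can give each worker one slot of its server for its whole lifetime. To do so, process the workers in order of arrival and choose any idle slot of that server.

### D. A Tail Bound

By Markov's inequality,
$$\mathbb E[2^Z]\le e^\mu\quad\Longrightarrow\quad \Pr[Z\ge2\mu+y]\le2^{-y}. \tag{2}$$
Suppose $Z=\sum_j Z_j$ is a sum of indicators, and $\Pr[Z_j=1\ \forall j\in J]\le\prod_{j\in J}p_j$ for every set $J$. Expanding $2^Z=\prod_j(1+Z_j)$ shows that (2) applies with $\mu=\sum_jp_j$. This covers both independent coins and sampling without replacement.

## IV. Lower Bound Construction and Analysis

*Main Idea:* Server-sized jobs are replaced by one-worker jobs. These leave in a scrambled order and are replaced by server-sized jobs again. A server that meets few large jobs can exchange slots at only a few moments. Too few small jobs both start and end near those moments to keep it full.

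### A. Construction

Let $G$ be a $W$-regular bipartite multigraph with both sides equal to $[n]$. The sequence $\mathcal I(G)$ contains:

- for each $a\in[n]$, a large job $E_a$ with $W$ workers, active on $[0,a)$;
- for each edge $(a,b)$, a small job with one worker, active on $[a,n+b)$;
- for each $b\in[n]$, a large job $F_b$ with $W$ workers, active on $[n+b,2n+1)$.

There are $n(W+2)$ jobs. The load is exactly $nW$ at each time $0,\dots,2n$.

Let $G(X,Y)$ be the number of edges from $X$ to $Y$. We choose $G$ by the following lemma.

*Lemma 1:* For $n\ge2$ there is a $W$-regular $G$ with the following property. For every $u\ge1$ and all $X,Y\subseteq[n]$ that are each a union of at most $u$ intervals,
$$G(X,Y)\le 2|X||Y|W/n+6u\log n. \tag{3}$$

*Proof:* Take the union of $W$ independent uniform perfect matchings. By (2), a fixed pair $X,Y$ violates (3) with probability at most $n^{-6u}$. There are at most $n^{4u}$ pairs of nonempty sets to consider for each $u$, and $\sum_{u\ge1}n^{-2u}<1$. □

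### B. Theoretical Analysis

Throughout the paper, $c=1/310$.

*Theorem 1:* For all $S\ge2$, $W\ge1$ and $0\le r<S$, there is a sequence with reserve $r$ and at most $S(W+2)$ jobs, each of size $1$ or $W$, such that in every placement the jobs of size $W$ have average span at least
$$c\min\Big\{\frac W{\log S},\ \frac{\sqrt S}{r+1}\Big\}.$$

We prove a version that also allows jobs to be rejected.

*Lemma 2:* Let $G$ satisfy (3), with $n\le S$, and let $1\le\rho\le S/12$ be an integer. Suppose a subset of $\mathcal I(G)$ is placed so that at most $\rho W$ slots are idle at each time $0,\dots,2n$. Then the placed large jobs have average span at least $c\min\{W/\log S,\sqrt S/\rho\}$.

*Proof:* See Appendix A. □

*Proof of Theorem 1:* If $W=1$ or $r+1>S/12$, the bound is below one, and a single job of size $W$ suffices. Otherwise apply Lemma 2 with $n=S-r$ and $\rho=r+1$. □

## V. Algorithm Design and Analysis

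*Main Idea:* The algorithm, Box-and-Mix, manages slots in *lanes*. A lane is a list of $\ell$ slots that lie on few servers.

When $\ell$ workers have nearly equal lifetimes, they form a *box*, which borrows one lane and returns it intact. The other workers form *mixers*. A mixer breaks lanes apart as its workers arrive and builds new lanes as they depart. The new lanes obey the same bound on their number of servers as the old ones, so fragmentation does not accumulate.

### A. Algorithm Design

Let $r\ge1$. Table I gives the parameters.

TABLE I: PARAMETERS

| Symbol | Value | Role |
|---|---|---|
| $\lambda$ | $\lceil20\log(2NSW)\rceil$ | logarithmic factor |
| $\eta$ | $4500\lambda^3$ | limit on concentration at one server |
| $q$ | $3\eta\lceil\sqrt S\rceil$ | lanes per block |
| $\ell$ | $\min\{W,\lfloor rW/(3\lambda^2q)\rfloor\}$ | slots per lane |
| $B$ | $q\ell$ | workers per block |

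If $S<16$ or $\ell=0$, we output any feasible placement. Its span is at most $\min\{S,W\}=O(1+\lambda^5\sqrt S/r)$. From now on $S\ge16$ and $\ell\ge1$, so
$$3\lambda^2B\le rW,\qquad \frac W\ell\le\max\Big\{1,\frac{6\lambda^2q}r\Big\},\qquad \frac WB\le6\lambda^2. \tag{4}$$

**1) Decomposition:** Only the order of the interval endpoints matters, so assume they lie in $[2N]$. The *center* of a job is its unique active time divisible by the highest power of two. The workers of all jobs with a given center form a *clique*.

Number the workers of each job. The *arrival order* sorts all workers by arrival time, and the *departure order* sorts them by departure time. Both orders break ties by job index and then by worker number. We apply Alg. 1 to each clique.

---
**Algorithm 1** Decomposition of a clique $U$

1. While $|U|\ge5B$, perform the following *round*.
   - (a) Cut $U$ into *strips* of $B$ consecutive workers, once in each order. The last strip in each order may be shorter. A *tile* is the intersection of an arrival strip and a departure strip.
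   - (b) From each tile, repeatedly remove the first $\ell$ workers in arrival order as a box, until fewer than $\ell$ remain.
   - (c) While some strip has a nonempty remainder of fewer than $B/8$ workers, postpone these workers.
   - (d) Postpone fewer than $B$ further workers, so that the number left is a multiple of $B$.
   - (e) The workers left, if any, form a mixer. Cut it into blocks of $B$ consecutive workers in arrival order (*rows*), and again in departure order (*columns*).
   - (f) Replace $U$ by the set of postponed workers.
2. Cut $U$ in arrival order into boxes of $\ell$ workers. The last box may be smaller.
---

A *cell* is the intersection of a row and a column of the same mixer.

**2) Lane Schedule:** We first schedule lanes as abstract names, starting with a stock of $\lfloor SW/\ell\rfloor$ free names.

- A box takes one name at its first arrival and returns it at its last departure.
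- A row takes $q$ names at its first arrival, and these names are retired.
- A column issues $q$ new free names at its last departure.

At each time, returns and issues precede requests. Requests are served from the free names by any deterministic rule. The schedule is therefore fixed before any random choice is made.

To *shuffle* a collection of lanes, we assign them to their names by a uniform random bijection. We also order the slots of each lane uniformly and independently. The initial lanes are obtained by listing all slots server by server, cutting the list into groups of $\ell$, and shuffling. Leftover slots are never used. The workers of a box occupy the slots of its lane.

**3) Mixing:** Mixers are processed by Alg. 2 in increasing order of their centers. If a check fails, the whole algorithm restarts.

---
**Algorithm 2** Placement of a mixer

1. Divide each row into $\ell$ *panels*. Panel $j$ receives the $j$th slot of each of the row's $q$ lanes. Sort the row's workers by column and deal them cyclically to the panels. Each panel now has $q$ slots and $q$ workers.
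   - **Check C1:** no panel has more than $3\eta$ slots on one server.
2. A *pair* is a worker and a slot in the same panel. It has *type* $(v,s)$ if the worker is in column $v$ and the slot is on server $s$. Within each panel, number the pairs of each type $1,2,\dots$.
3. For each type and each number, list all such pairs row by row. Cut the list into consecutive *groups* of $\ell$ pairs, the last possibly smaller.
4. Keep each group independently with probability $\lambda/q$.
   - **Check C2:** the kept pairs of every panel contain a perfect matching.
5. Assign workers to slots by these matchings.
   - **Check C3:** every column uses at most $5\lambda q$ servers and has at most $\eta\ell$ workers on each.
   - **Check C4:** every cell uses at most $22000\eta\lambda^2$ servers.
6. For each column, divide its $B$ slots into $q$ lanes that each meet at most $5\lambda+1$ servers (Lemma 4). Shuffle these lanes.
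---

The groups serve two purposes. Pairs in one panel lie in different groups, so each panel sees a fully independent random graph. Different panels share coins, so the workers of one column are steered repeatedly to the same servers.

### B. Discussion

The capacity constraints of [1] are separate for each worker type and each PS type. If every type satisfies our assumptions, the algorithm can be run once per type. A job then meets at most the sum of its two bounds. A job with more than $W$ workers can be cut into $\lceil d_i/W\rceil$ jobs.

The algorithm needs the whole sequence in advance, and its constants are large. Its purpose is to show that Theorem 1 is the correct asymptotic limit.

### C. Theoretical Analysis

*Theorem 2:* Given a whole sequence with reserve $r\ge1$, Box-and-Mix returns a placement in which every job has span
$$O\big(\min\{W,\ \lambda^8+\lambda^6\sqrt S/r\}\big),\qquad \lambda=O(\log(NSW)).$$
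Its expected running time is polynomial in $N$, $S$ and $W$.

The proof uses three lemmas. They show that the schedule is feasible, that lanes can be rebuilt, and that the checks succeed.

*Lemma 3:* Alg. 1 performs at most $\lambda$ rounds per clique, and every cell has at most $300\ell$ workers. The lane schedule never runs out of free names.

*Proof:* See Appendix B. □

*Lemma 4:* Let $K,q,\ell$ be positive integers. Any $q\ell$ slots on at most $Kq$ servers can be divided into $q$ sets of $\ell$ slots, each meeting at most $K+1$ servers.

*Proof:* See Appendix C. □

*Lemma 5:* One run passes all checks with probability at least $1/2$. A run that passes produces a feasible placement.

*Proof:* See Appendix D. □

Appendix E derives Theorem 2 from these lemmas.

## VI. Extension to Online Placement and Profit

### A. Online Placement Without Runtimes

With one resource type, PA [1] fills servers in decreasing order of their idle slots. Call an online rule *runtime-blind* if it places each job on arrival, knowing neither future jobs nor any departure time that has not yet occurred. PA is such a rule.

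*Theorem 3:* On sequences with reserve $r$:

(a) PA gives every job span at most $\min\{W,\lceil S/(r+1)\rceil\}$.

(b) Every runtime-blind rule, even a randomized one, has expected maximum span $\Omega(\min\{W/\log S,\ S/(r+1)\})$ on some sequence.

*Proof:* See Appendix F. □

Table II compares the two settings.

TABLE II: WORST-CASE SPAN FOR $r\ge1$, UP TO POLYLOGARITHMIC FACTORS

| Information | Best guarantee | Attained by |
|---|---|---|
| Online, runtime-blind | $\min\{W,\ S/r\}$ | PA [1] |
| Entire sequence | $\min\{W,\ 1+\sqrt S/r\}$ | Box-and-Mix |

### B. The Cost of a Span Limit

Suppose the load may reach $SW$, so that all jobs pass the capacity test of [1]. A provider that promises span at most $k$ may have to reject some of them.

*Theorem 4:*

(a) Let $1\le k<c\min\{W/\log S,\sqrt S\}$, and charge a fixed price per worker. There is a sequence with load at most $SW$ on which every subset that can be placed with span at most $k$ loses at least a $c/(6k\sqrt S)$ fraction of the total payment.

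(b) There is an absolute constant $C$ such that the following holds when $C\lambda^8\le k\le\sqrt S$. For every sequence with load at most $SW$ and any nonnegative payments, an offline provider can achieve span at most $k$ while losing an $O(\lambda^6/(k\sqrt S))$ fraction of the total payment.

*Proof:* See Appendix G. □

## VII. Conclusion

For identical servers, jobs no larger than a server, fixed holding intervals and reserve $r\ge1$, the best offline span guarantee is $\min\{W,1+\sqrt S/r\}$, up to factors polylogarithmic in $NSW$. This limits every improvement to the placement algorithms of [1]. Among runtime-blind rules, PA is already nearly optimal.

Two cases remain open. For $r=0$, Theorem 1 is nearly tight when $W\le\sqrt S$, but we have no matching upper bound for larger $W$. We also do not know whether an online rule that learns each runtime on arrival can attain the offline tradeoff.

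## Appendix

### A. Proof of Lemma 2

The load is at most $nW$, so the hypothesis implies $n\ge S-\rho\ge11S/12$. Give every worker a slot as in Sec. III-C, and let $h=12\rho$.

Call a slot *good* if it is occupied at times $0$, $n$ and $2n$, and is idle at fewer than $h$ of the times $0,\dots,2n$. At most $3\rho W\le SW/4$ slots fail the first condition. The total idle time is at most $(2n+1)\rho W\le3S\rho W$, so at most $SW/4$ slots fail the second. Thus at least $SW/2$ slots are good.

Let $g_s\le W$ be the number of good slots on server $s$. At least $S/3$ servers have $g_s\ge W/4$. Otherwise $\sum_sg_s<SW/3+(2S/3)(W/4)=SW/2$.

All jobs $E_a$ are active at time $0$, all small jobs at time $n$, and all jobs $F_b$ at time $2n$. No job is active at two of these times. A good slot therefore serves exactly three workers: one of some $E_{a'}$, one of a small job $(a,b)$, and one of some $F_{b'}$. Its idle time is $(a-a')+(b'-b)$, and both terms are nonnegative. Hence
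$$a\in[a',a'+h),\qquad b\in(b'-h,b'].$$

Let $u_s$ be the number of large jobs that meet server $s$. Let $X_s\subseteq[n]$ be the union of the windows $[a',a'+h)$ over the jobs $E_{a'}$ meeting $s$. Define $Y_s$ in the same way from the jobs $F_{b'}$. Each set is a union of at most $u_s$ intervals and has at most $hu_s$ elements. Distinct good slots serve distinct small jobs, so (3) gives
$$g_s\le G(X_s,Y_s)\le 2h^2u_s^2W/n+6u_s\log n.$$

If $g_s\ge W/4$, one of the two terms is at least $W/8$. Then
$$u_s\ge\frac1{48}\min\Big\{\frac{\sqrt n}\rho,\frac W{\log n}\Big\}.$$
The spans of the large jobs sum to $\sum_su_s$, and there are at most $2S$ large jobs. Their average span is therefore at least $\frac1{288}\min\{\sqrt n/\rho,W/\log n\}$. The lemma follows from $11S/12\le n\le S$. □

### B. Proof of Lemma 3

*Rounds.* A round has at most $2(|U|/B+1)$ strips, and step (c) empties each strip at most once. Steps (c) and (d) thus postpone at most
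$$(|U|+B)/4+B\le|U|/2$$
workers, since $|U|\ge5B$. A clique has at most $SW$ workers, because all of them are active at its center. Hence there are at most $\log(SW)\le\lambda$ rounds.

*Cells.* Let $V$ be the set remaining after step (c). Every strip that meets $V$ contains at least $B/8$ of its workers.

From the first to the last worker of a row, the arrival order contains fewer than $2B$ workers of $V$. These are the row itself and possibly workers removed in step (d). The row therefore meets at most 15 arrival strips besides its first and last, or 17 in all. Likewise a column meets at most 17 departure strips. Each tile has fewer than $\ell$ workers of $V$, so a cell has at most $17^2\ell\le300\ell$ workers.

*Schedule.* Say that a box holds $\ell$ slots while it has a name. Say that a mixer holds $B$ slots for each row that has taken names, less $B$ for each column that has issued names. *Waste* is the number of slots held minus the number of active workers.

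Fix a round of a clique with center $z$, and a time $t\le z$. No worker of the clique has departed. At most one arrival strip contains both workers that have arrived and workers that have not. Only boxes in this strip can cause waste, so the boxes waste at most $B$ slots. At most one row has partly arrived, so the mixer also wastes at most $B$ slots.

For $t>z$ all workers have arrived, and the same argument applies to departure strips and columns. The final boxes hold at most $5B$ slots. A clique thus wastes at most $2\lambda B+5B\le3\lambda B$ slots at any time.

If $z$ is an odd multiple of $2^j$, its clique holds slots only at times in $(z-2^j,z+2^j)$. For fixed $j$ these ranges are disjoint, and there are at most $\log(2N)+1\le\lambda$ values of $j$. By (4), the total number of slots held is at most
$$(S-r)W+3\lambda^2B\le SW.$$
This number is a multiple of $\ell$, so it corresponds to at most $\lfloor SW/\ell\rfloor$ names. Every request can therefore be served. □

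### C. Proof of Lemma 4

We use induction on $q$. The case $q=1$ is immediate.

For $q\ge2$, add empty servers until there are exactly $Kq$. Sort their slot counts as $z_1\le\dots\le z_{Kq}$, and let $\sigma_i=z_i+\dots+z_{i+K-1}$. The first of these window sums is at most $\ell$ and the last is at least $\ell$. Hence some $i$ satisfies $\sigma_i\le\ell\le\sigma_{i+1}$.

Form one set from all slots of servers $i,\dots,i+K-1$, together with $\ell-\sigma_i\le z_{i+K}$ slots of server $i+K$. The remaining $(q-1)\ell$ slots lie on at most $K(q-1)$ servers. □

### D. Proof of Lemma 5

*Feasibility.* The rows of a mixer with center $z$ take their names at times at most $z$. Its columns issue names at times after $z$. Every name it takes thus belongs to the initial stock or was issued by a mixer with a smaller center. Its lanes are therefore defined before it is processed.

By induction on time, each slot belongs to at most one free lane, box or mixer. A mixer gives each slot it receives to exactly one worker. It receives the slot no later than that worker's arrival and releases it no earlier than that worker's departure. Boxes also hold their slots throughout their workers' lifetimes. Hence the placement is feasible. Moreover, the rows of one mixer have disjoint slots, since all these slots are held at time $z$.

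An initial lane meets at most two servers, because $\ell\le W$. Every other lane is built after C3 has passed. So every lane created meets at most $5\lambda+1\le6\lambda$ servers.

Let $\varepsilon=(2NSW)^{-8}$, so that $2^{-\lambda}\le\varepsilon$. We show that each individual condition is reached and violated with probability at most $\varepsilon$.

*Check C1.* Fix a panel and a server $s$. The $q$ names of the panel's row are fixed in advance. Each comes from a *source*, which is either the initial stock or a column. Suppose source $j$ supplies $a_j$ of them, so that $\sum_ja_j=q$. Let $Z_j$ count the panel's slots on $s$ that come from source $j$. Set $Z_j=0$ if the run stops before that source is shuffled.

Condition on the history just before this shuffle. For each lane $L$ of the source, let $\phi_L$ be the fraction of its slots on $s$. The average of the $\phi_L$ is at most $\eta/q$. For a column this follows from C3. For the initial stock, $S\ge16$ gives
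$$\frac W{SW-\ell}\le\frac1{S-1}\le\frac1{3\lceil\sqrt S\rceil}=\frac\eta q.$$

The panel receives one uniform slot from each of $a_j$ distinct, uniformly chosen lanes. The conditional expectation of $2^{Z_j}$ is thus the average of $\prod_L(1+\phi_L)$ over all sets of $a_j$ lanes. By Maclaurin's inequality, this is at most $(1+\eta/q)^{a_j}$.

Conditioning on the sources in turn gives $\mathbb E[2^{\sum_jZ_j}]\le e^\eta$. By (2), the count exceeds $3\eta\ge2\eta+\lambda$ with probability at most $\varepsilon$.

For the other checks, condition on the history up to step 4 of a mixer that has passed C1. Its groups are then fixed, and their coins are independent.

*Check C2.* The $q^2$ pairs of one panel lie in distinct groups, so they are kept independently. If there is no perfect matching, Hall's theorem gives $a$ workers and $b$ slots with $a+b=q+1$ and no kept pair between them.

For $j=\min\{a,b\}$, there are at most $2q^{2j}$ choices of these sets, and $ab\ge jq/2$. The failure probability is thus at most
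$$2\sum_{j\ge1}\big(q^2e^{-\lambda/2}\big)^j.$$
By (4) we have $q\le SW$, so $q^2e^{-\lambda/2}\le\varepsilon/4$. The displayed bound is therefore at most $\varepsilon$.

*Check C3.* By Lemma 3 and the cyclic dealing, a panel has at most 300 workers of any column. By C1, it has at most $900\eta$ pairs of any type. Each type therefore has at most $900\eta$ lists. If the mixer has $n_{vs}$ pairs of type $(v,s)$, the number of groups of this type satisfies
$$\gamma_{vs}\le n_{vs}/\ell+900\eta. \tag{5}$$

Each of the $B$ workers of column $v$ lies in $q$ pairs, so $\sum_sn_{vs}=q^2\ell$. Hence
$$\sum_s\gamma_{vs}\le q^2+900\eta S\le2q^2.$$
The expected number of these groups that are kept is at most $2\lambda q$. By (2), at most $5\lambda q$ are kept, except with probability $\varepsilon$. Each group involves a single server, which gives the first part of C3.

Each slot of server $s$ occurs in at most one panel of the mixer, so $n_{vs}\le300W$. By (4) and (5),
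$$\gamma_{vs}\le1800\lambda^2q+300q\le2100\lambda^2q.$$
By (2), at most $4200\lambda^3+\lambda\le\eta$ groups of type $(v,s)$ are kept, except with probability $\varepsilon$. Each group has at most $\ell$ pairs, which gives the second part of C3.

*Check C4.* Fix a cell. Its row has slots on at most $6\lambda q$ servers. The pairs of the cell's workers thus occur in at most $6\lambda q\cdot900\eta$ lists.

The row has $\ell$ panels, so it contributes at most $\ell$ consecutive entries to each list. These entries lie in at most two groups. At most $10800\eta\lambda q$ groups therefore involve the cell. By (2), at most $21600\eta\lambda^2+\lambda\le22000\eta\lambda^2$ of them are kept, except with probability $\varepsilon$.

*Union bound.* There are at most $NW$ panels, at most $NW$ columns and at most $NW$ nonempty cells. We have considered at most $5NSW$ conditions, and $5NSW\varepsilon<1/2$. □

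### E. Proof of Theorem 2

Fix a job and a round. The job's remaining workers are consecutive in both orders, and they have the same relative order in both. Strip boundaries cut them in at most $2(W/B+1)$ places. By (4), they lie in $O(\lambda^2)$ tiles. The same argument for rows and columns shows that they lie in $O(\lambda^2)$ cells. Over all rounds, the job meets $O(\lambda^3)$ tiles and $O(\lambda^3)$ cells.

If $d$ of its workers are boxed in one tile, or in the final step, they meet at most $d/\ell+2$ boxes. The job therefore meets at most $W/\ell+O(\lambda^3)$ boxes in total.

Each box uses at most $6\lambda$ servers. By C4, each cell uses $O(\lambda^5)$ servers. The span is thus at most
$$6\lambda\big(W/\ell+O(\lambda^3)\big)+O(\lambda^8)=O\big(\lambda^8+\lambda^6\sqrt S/r\big),$$
by (4) and $q=O(\lambda^3\sqrt S)$. It is also at most $d_i\le W$.

A run consists of sorting, shuffling and bipartite matching on polynomially many objects. By Lemma 5, the expected number of runs is at most two. □

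### F. Proof of Theorem 3

(a) Just before a job of size $d$ is placed, at least $rW+d\ge(r+1)d$ slots are idle. The $\lceil S/(r+1)\rceil$ servers with the most idle slots hold at least a $1/(r+1)$ fraction of them, which is enough for the job. The bound $W$ is trivial.

(b) If $3r+1>S$, the claimed bound is $O(1)$ and holds trivially. Otherwise let $n=S-r\ge2S/3$, and use the following sequence:

- At time 0, $nW$ one-worker jobs arrive.
- A uniformly random set of $(2r+1)W$ of them departs at time 1.
- At time 1, $2r+1$ jobs of size $W$ arrive.
- All remaining jobs depart at time 2.

This sequence has reserve $r$.

The placement at time 0 is independent of the random set. Apply (2) with $\mu=(2r+1)W/n\le3(r+1)W/S$. With probability at least $1/2$, every server has at most $D=2\mu+\log(2S)$ slots vacated at time 1.

Only $rW$ slots were idle at time 0, so the large jobs use at least $(r+1)W$ vacated slots. Together they meet at least $(r+1)W/D$ servers. One of them therefore has span at least
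$$\frac W{2D}=\Omega\Big(\min\Big\{\frac W{\log S},\frac S{r+1}\Big\}\Big).$$
Averaging over the random set gives one fixed sequence with the stated expectation. □

### G. Proof of Theorem 4

(a) Use $\mathcal I(G)$ with $n=S$, which has $3SW$ workers in total. Let $\rho$ be the largest integer strictly below $c\sqrt S/k$. Since $c\sqrt S/k>1$, we have $1\le\rho\le S/12$ and $\rho\ge c\sqrt S/(2k)$.

If at most $\rho W$ workers are rejected, at most $\rho W$ slots are idle at each time $0,\dots,2n$. Lemma 2 then gives an average span greater than $k$. So the lost fraction exceeds $\rho/(3S)\ge c/(6k\sqrt S)$.

(b) We first show that, for any integer $r\ge1$, reserve $r$ can be created by giving up at most an $8r/S$ fraction of the payments. If $r>S/2$, rejecting every job is within this budget. So assume $r\le S/2$.

Call a time *tight* if its load exceeds $(S-r)W$. A *cover* is a set of jobs with load at least $rW$ at every tight time. Rejecting a cover leaves a sequence with reserve $r$.

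An inclusion-minimal cover has load less than $2(r+1)W$ at every time $t$. Indeed, by minimality, each of its jobs is active at a tight *witness* time where the cover has load less than $(r+1)W$. Consider its jobs that are active at $t$ and whose witness is at most $t$. All of them are active at the latest of these witnesses, so their total size is less than $(r+1)W$. The jobs with witnesses after $t$ are handled symmetrically.

After $j$ minimal covers have been removed, the remaining jobs still form a cover if $2j(r+1)\le S-2r$. We can therefore extract
$$\Big\lfloor\frac{S+2}{2r+2}\Big\rfloor\ge\frac S{8r}$$
disjoint covers. The cheapest carries at most an $8r/S$ fraction of the payments.

Let $C_0\ge1$ be the constant in Theorem 2. Set $C=2C_0$ and $r=\lceil C\lambda^6\sqrt S/k\rceil$. After the rejections, Theorem 2 places the remaining jobs with span at most $C_0\lambda^8+k/2\le k$. Since $k\le\sqrt S$, the lost fraction is at most $8r/S=O(\lambda^6/(k\sqrt S))$. □
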